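# The Exact Limit of Generalized SOC-RLT Relaxations for Nonconvex Quadratically Constrained Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jiang and Li strengthen the semidefinite relaxation of a nonconvex quadratically constrained quadratic program (QCQP) by splitting each nonconvex constraint into two second order cone (SOC) constraints and linearizing products of constraints. We determine how far this construction can be pushed. We allow any finite number of splittings, each applied to any decomposition of any aggregation of the constraints obtained so far. We then impose every bilinear inequality valid for a pair of second order cones, but do not split these products again. The resulting bound never exceeds the optimal value of the same QCQP over Jordan (JB-) algebras with a trace, such as the Hermitian matrices. If the constraints include a ball, the supremum of the bounds equals this value, and products of linear inequalities suffice to approach it.

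Two lower bounds follow. On a planar problem with $l$ nonconvex constraints, all these relaxations miss the optimum by a factor of at least $2l^2/\pi^2$, whatever redundant linear constraints in the original variables are added. On problems where the limit is exact, the number of splittings needed to improve the basic bound at all has no computable upper bound. Finally, under the ball assumption, also splitting the products of linear inequalities gives convergence to the true optimum.

## 1 Introduction

Our subject is the problem

$$
\begin{aligned}
{\rm (P)}\qquad \min\ & q_0(x)=x^TQ_0x+c_0^Tx\\
{\rm s.t.}\ & x^TQ_ix+c_i^Tx+d_i\le0,\quad i=1,\dots,l,\\
& a_j^Tx\le b_j,\quad j=1,\dots,m,
\end{aligned}
$$

where $x\in\mathbb R^n$ and the symmetric matrices $Q_i$ may be indefinite.

The basic semidefinite programming (SDP) relaxation of (P) is commonly tightened by linearizing products of constraints. Two linear constraints give the reformulation-linearization technique (RLT) of Sherali and Adams [18]. A linear and a convex quadratic constraint give the SOC-RLT constraints of Sturm and Zhang [20]. Two convex quadratic constraints give the Kronecker product (KSOC) constraints of Anstreicher [2].

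Jiang and Li [10] brought nonconvex constraints into this scheme. They write such a constraint as $\|L(x)\|^2\le\|M(x)\|^2$ with $L,M$ affine, and introduce a variable $z$ with

$$
\|L(x)\|\le z,\qquad \|M(x)\|\le z,\qquad z^2=\|M(x)\|^2. \tag{1}
$$

Products with linear constraints yield their generalized SOC-RLT (GSRT) constraints. Products of two SOC constraints yield their SOC-SOC-RLT (SST) and KSOC constraints. Their two choices of $(L,M)$, called GSRT-A and GSRT-B, can give very different bounds. It is therefore natural to ask what all choices give together, especially when (1) is applied again to the lifted problem.

The limitations known to us concern either one relaxation or relaxations of bounded size. Burer and Anstreicher [4] replace KSOC by the strongest condition on the product of two second order cones, membership in the Lorentz separable cone described by Hildebrand [9]. They exhibit a two-trust-region instance on which a gap remains. Lee, Raghavendra and Steurer [14] rule out exact SDP formulations of polynomial size for the cut polytope. Neither result identifies the limit of (1), which can produce arbitrarily many variables.

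We show that the limit is a noncommutative version of (P). Let (JP) be the problem in which the $x_i$ lie in a JB-algebra, the constraints hold in the order of that algebra, and the trace of the objective is minimized. Under a ball-type assumption, the suprema of the bounds are as follows.

| Constraints that may be split | Products that are linearized | Supremum |
|---|---|---|
| aggregated constraints | linear × linear | $v({\rm JP})$ |
| aggregated constraints | all SOC × SOC inequalities | $v({\rm JP})$ |
| aggregated constraints and RLT products | linear × linear | $v({\rm P})$ |

The paper makes three contributions.

- We identify the exact limit of the GSRT construction (Theorem 2.1). In particular, SST, KSOC and Lorentz separability constraints do not change the limit.
- We give instances on which no number of splittings helps, and instances on which the number needed exceeds any given computable function (Section 5).
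- We show that one additional rule removes the obstruction (Theorem 6.1).

Hierarchies designed to converge to noncommutative optima are well known [5, 17]. They use moments of words in noncommuting variables. Here the variables commute and only moments of degree two occur, so the algebra has to be recovered from (1). To do so we adapt the Koecher–Vinberg argument [7] and the theory of self-dual cones of Connes [6] and of Bellissard and Iochum [3].

Section 2 defines the relaxations and states the main theorem. Sections 3 and 4 prove its two halves. Section 5 contains the lower bounds, Section 6 treats the additional rule, and Section 7 concludes.

**Notation.** The optimal value of a problem is $v(\cdot)$, equal to $+\infty$ if the problem is infeasible. A *quadratic* is a real polynomial of degree at most two. Among quadratics, a *square* is the square of an affine function. We write the constraints of (P) as $g_i(x)\ge0$, $i=1,\dots,l+m$. The trace inner product of two matrices is $C\cdot Y$.

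## 2 Iterated GSRT constraints

### 2.1 Preliminary

We regard a linearization as a linear functional $E$ on quadratics with $E(1)=1$, so that $X_{ij}=E(x_ix_j)$. Let $\mathcal G_0$ be the convex cone generated by the $g_i$ and the squares. The basic relaxation (SDP) minimizes $E(q_0)$ subject to $E\ge0$ on $\mathcal G_0$. Adding the products of the linear constraints gives $({\rm SDP_{RLT}})$.

Some of our results need the assumption

$$
\rho-\|x\|^2\in\mathcal G_0\quad\text{for some }\rho\in\mathbb R. \tag{B}
$$

It holds if one constraint is a ball or an ellipsoid. For a bounded feasible set it can be arranged by adding a redundant ball.

A *JB-algebra* is a real Banach space $A$ with a commutative bilinear product $\circ$ such that

$$
a\circ(a^2\circ b)=a^2\circ(a\circ b),\qquad \|a\circ b\|\le\|a\|\|b\|,\qquad \|a\|^2=\|a^2\|\le\|a^2+b^2\|.
$$

We always assume that there is an identity $e\neq0$. A *trace* is a linear functional $\tau$ satisfying

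$$
\tau(e)=1,\qquad \tau(a^2)\ge0,\qquad \tau((a\circ b)\circ c)=\tau(a\circ(b\circ c)).
$$

It is *faithful* if $\tau(a^2)=0$ implies $a=0$. The main example is the algebra of Hermitian matrices, with $a\circ b=(ab+ba)/2$ and the normalized trace.

We use three standard facts.

- **(J1)** [8, Chapter 3] The elements $a^2$ form a closed convex cone, which orders $A$. The norm is the order unit norm of $e$, and each element has a continuous functional calculus. Conversely, suppose that a Jordan algebra is a complete order unit space whose order unit is the identity, and that $-e\le a\le e$ implies $0\le a^2\le e$. Then it is a JB-algebra with the given order.
- **(J2)** [8, Theorem 7.2.5] The closed subalgebra generated by $e$ and any two elements is isometrically isomorphic to a Jordan algebra of self-adjoint operators on a Hilbert space.
- **(J3)** [1] Every nonzero element has a nonzero image under some Jordan homomorphism into either the self-adjoint operators on a Hilbert space or the 27-dimensional Albert algebra.

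By (J2) and the operator monotonicity of the square root,

$$
b\ge0,\quad a^2\le b^2\quad\Longrightarrow\quad -b\le a\le b. \tag{2}
$$

By (J2) again, $2c\circ(c\circ b)-c^2\circ b=cbc$ is positive when $b\ge0$. Its trace is $\tau(c^2\circ b)$, so

$$
a,b\ge0\quad\Longrightarrow\quad\tau(a\circ b)\ge0. \tag{3}
$$

### 2.2 Liftings and their relaxations

Let $\mathcal G$ be a cone of quadratics in variables $y$. A *GSRT step* chooses vectors $L(y),M(y)$ of affine functions with $\|M\|^2-\|L\|^2\in\mathcal G$ and introduces a new variable $z$. The new cone is generated by $\mathcal G$, the squares in $(y,z)$, and

$$
\pm(z^2-\|M\|^2),\qquad z-u^TL,\qquad z-w^TM\qquad(\|u\|\le1,\ \|w\|\le1). \tag{4}
$$

These are the constraints (1). A *lifting* is a cone obtained from $\mathcal G_0$ by finitely many steps.

For a lifting $\mathcal G$, define

$$
({\rm R}_{\mathcal G})\qquad\min\ E(q_0)
$$

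subject to

$$
E(1)=1,\qquad E(q)\ge0\ \ (q\in\mathcal G),\qquad E(\ell\ell')\ge0\ \ (\ell,\ell'\in\mathcal G\text{ affine}). \tag{5}
$$

Call a column vector $(s,h)$ of affine functions an *SOC constraint of $\mathcal G$* if $s\in\mathcal G$ and $s^2-\|h\|^2\in\mathcal G$. This includes the linear constraints, with $h=0$. It also includes the SOC forms of the convex constraints used in [10], and both SOC constraints in (1).

Let SEP be the convex cone generated by the matrices $uw^T$, where $u,w$ lie in second order cones of the appropriate dimensions. The relaxation $({\rm R}^+_{\mathcal G})$ adds to (5) the conditions

$$
E\left[\begin{pmatrix}s\\h\end{pmatrix}\begin{pmatrix}t\\k\end{pmatrix}^T\right]\in{\rm SEP}
\quad\text{for all SOC constraints }(s,h),(t,k)\text{ of }\mathcal G. \tag{6}
$$

Each RLT, SOC-RLT, GSRT, SST or KSOC product of two such constraints requires the matrix in (6) to lie in a convex cone that contains the generators of SEP. Hence (6) implies all of them.

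Redundant linear constraints $u^Tx\le\alpha_u$, if used, are counted among the constraints of (P). The Hadamard and Kronecker constraints that [10] builds from them are shown there to be dominated by SOC-RLT and GSRT constraints. Thus, for a suitable lifting, $({\rm R}^+_{\mathcal G})$ dominates the relaxations of [10].

### 2.3 The Jordan bound

For $\xi\in A^n$ and a quadratic $q$, define $q(\xi)$ linearly by $1\mapsto e$, $x_i\mapsto\xi_i$ and $x_ix_j\mapsto\xi_i\circ\xi_j$. Consider

$$
({\rm JP})\qquad\inf\ \{\tau(q_0(\xi)):\ g_i(\xi)\ge0,\ i=1,\dots,l+m\},
$$

where the infimum is over all JB-algebras $A$, traces $\tau$ on $A$, and $\xi\in A^n$.

**Theorem 2.1.**

*(i) For every instance of (P) and every lifting $\mathcal G$,*

$$
v({\rm P})\ge v({\rm JP})\ge v({\rm R}^+_{\mathcal G})\ge v({\rm R}_{\mathcal G})\ge v({\rm SDP_{RLT}})\ge v({\rm SDP}).
$$

*(ii) Under (B),*

$$
\sup_{\mathcal G}v({\rm R}_{\mathcal G})=\sup_{\mathcal G}v({\rm R}^+_{\mathcal G})=v({\rm JP}).
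$$

*More precisely, for each real $\gamma<v({\rm JP})$, finitely many of the linear constraints (5) of some lifting give a bound greater than $\gamma$. If (JP) is feasible, its value is attained with a faithful trace.*

## 3 Dominance of the Jordan bound

Fix a JB-algebra $A$ with a trace $\tau$. Call $(s,h)\in A\times A^p$ *admissible* if $s\ge0$ and $\sum_ih_i^2\le s^2$.

For $\|u\|\le1$, the quadratic form $\sum_ih_i^2-(u^Th)^2$ is a sum of squares of linear forms. Hence (2) gives

$$
u^Th\le s\qquad\text{for admissible }(s,h)\text{ and }\|u\|\le1. \tag{7}
$$

For matrices, the next lemma is a form of the Wigner–Yanase–Lieb concavity theorem [15]. We give a proof that also covers the Albert algebra.

**Lemma 3.1.** *If $(s,h),(t,k)\in A\times A^p$ are admissible, then $\sum_i|\tau(h_i\circ k_i)|\le\tau(s\circ t)$.*

*Proof.* Write $T_ab=a\circ b$. Call $a$ strictly positive if $a\ge\varepsilon e$ for some $\varepsilon>0$. By (J2),

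$$
\exp(-rT_a)b=\exp(-ra/2)\,b\,\exp(-ra/2).
$$

For strictly positive $a$, the inverse $T_a^{-1}=\int_0^\infty\exp(-rT_a)\,dr$ therefore exists and preserves positivity. It also preserves strict positivity, since $T_a^{-1}e=a^{-1}$. Both $T_a$ and $T_a^{-1}$ are symmetric for the form $\tau(b\circ c)$.

Adding $\varepsilon e$ to $s$ and $t$ preserves admissibility, so we may assume that both are strictly positive. Put

$$
\alpha=T_s^{-1}t,\qquad\beta=T_t^{-1}s,\qquad S=T_\alpha^{-1}T_\beta^{-1}.
$$

Then $\alpha\circ s=t$ and $\beta\circ t=s$, so $Ss=s$. Since $S$ preserves positivity and $s$ is an order unit, the sequence $S^ja$ is bounded for each $a\in A$.

By (3), the forms

$$
[a,b]_\alpha=\tau(\alpha\circ(a\circ b)),\qquad[a,b]_\beta=\tau(\beta\circ(a\circ b))
$$

are positive semidefinite. The map $S$ is symmetric for the first form, because $[Sa,b]_\alpha=\tau((T_\beta^{-1}a)\circ b)$.

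By Cauchy–Schwarz, the bounded sequence $\nu_j=[S^ja,S^ja]_\alpha$ satisfies $\nu_j^2\le\nu_{j-1}\nu_{j+1}$. If $\nu_1>\nu_0$, it would grow geometrically. Thus $\nu_1\le\nu_0$, and $[Sa,a]_\alpha\le[a,a]_\alpha$.

For $c=T_\beta^{-1}a$ we have $\tau(a\circ b)=[c,b]_\beta$ and $[c,c]_\beta=[Sa,a]_\alpha$. Hence

$$
2|\tau(a\circ b)|\le[c,c]_\beta+[b,b]_\beta\le\tau(\alpha\circ a^2)+\tau(\beta\circ b^2).
$$

Apply this to $(a,b)=(h_i,k_i)$ and sum over $i$. By (3), the sum of the right-hand sides is at most

$$
\tau(\alpha\circ s^2)+\tau(\beta\circ t^2)=2\tau(s\circ t).\qquad\Box
$$

We pass to separability through a normal form, a method also used in [13].

**Lemma 3.2.** *If $(h_0,h)$ and $(k_0,k)$ are admissible, then the matrix $Y=(\tau(h_i\circ k_j))_{i,j\ge0}$ belongs to SEP.*

*Proof.* After padding with zeros, $h$ and $k$ have a common length $p\ge2$. The cone SEP is closed, and its dual consists of the matrices that map the second order cone into itself. It suffices to prove $C\cdot Y\ge0$ for $C$ in the interior of this dual.

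By [9, Theorem 3.4] (see also [13, Section 2.3]), such a matrix has the form

$$
C=G_1^T\,{\rm diag}(1,\delta_1,\dots,\delta_p)\,G_2,\qquad|\delta_i|\le1,
$$

where $G_1,G_2$ are automorphisms of the second order cone.

An automorphism multiplies the form $w_0^2-\sum_{i\ge1}w_i^2$ by a positive constant, and its first row lies in the second order cone. By (7), it therefore preserves admissibility. Put $\tilde h=G_1(h_0,h)$ and $\tilde k=G_2(k_0,k)$. Lemma 3.1 gives

$$
C\cdot Y=\tau(\tilde h_0\circ\tilde k_0)+\sum_{i\ge1}\delta_i\,\tau(\tilde h_i\circ\tilde k_i)\ge0.\qquad\Box
$$

*Proof of Theorem 2.1(i).* Only the second inequality needs proof. Let $(A,\tau,\xi)$ be feasible for (JP). Every member of $\mathcal G_0$ is positive at $\xi$. At each GSRT step, extend $\xi$ by

$$
z=\Big(\sum_iM_i(\xi)^2\Big)^{1/2}.
$$

Then $(z,M(\xi))$ and $(z,L(\xi))$ are admissible. By (7), all the generators (4) are positive at the extended point. By induction, so is every member of $\mathcal G$.

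The functional $E(q)=\tau(q(\xi))$ satisfies (5) by (3), and (6) by Lemma 3.2. Its objective value is $\tau(q_0(\xi))$. $\Box$

**Remark 3.3.** The proof also permits auxiliary variables defined by equations $w=q(y)$ with $q$ quadratic, since we can set $w=q(\xi)$. Hence the bound $v({\rm JP})$ cannot be exceeded by moving the objective into the constraints, as suggested in [10, Section 7], or by introducing variables for the $x_i^2$, as in [4].

## 4 Convergence to the Jordan bound

We assume (B) throughout this section. We first perform all possible steps, and then build a JB-algebra from a functional that satisfies (5) for all of them.

### 4.1 Performing all steps

Starting from $\mathcal G_0$, perform all available GSRT steps simultaneously, with one new variable for each pair $(L,M)$. Repeat this for countably many rounds, and let $\mathcal G_\infty$ be the union of the resulting cones. Let $V$ and $W$ be the spaces of affine functions and of quadratics in all the variables.

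By construction, whenever $\|M\|^2-\|L\|^2\in\mathcal G_\infty$, there is a variable $z$ for which the polynomials (4) lie in $\mathcal G_\infty$.

Each member of $\mathcal G_\infty$ uses finitely many generators, and each step uses finitely many variables and generators of earlier rounds. By induction on the round, every finite subset of $\mathcal G_\infty$ is contained in a lifting.

We also have

$$
\text{for every }w\in W\text{ there is }r>0\text{ with }r\pm w\in\mathcal G_\infty. \tag{8}
$$

Indeed, the quadratics with this property form a subspace, which contains $1$ and each $x_i^2$ by (B). If it contains $u^2$ and $v^2$ for $u,v\in V$, it contains $uv$, because $u^2+v^2\pm2uv$ are squares. If it contains $\|M\|^2$, it contains the corresponding $z^2$. Induction on the round proves (8).

**Lemma 4.1.** *For each real $\gamma$, one of the following holds.*

*(a) Finitely many of the constraints (5) of some lifting give a bound greater than $\gamma$.*

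*(b) Some linear functional $E$ on $W$ satisfies (5) for $\mathcal G_\infty$ and has $E(q_0)\le\gamma$.*

*Proof.* For each monomial $w$ choose $r_w$ as in (8), and regard $E$ as a point of the compact space $\prod_w[-r_w,r_w]$. Each condition in (b) defines a closed subset. If (b) fails, finitely many of these subsets have empty intersection.

Add $E(1)=1$ and the constraints $E(r_w\pm w)\ge0$ for the monomials that occur. We obtain a finite part of (5) that is inconsistent with $E(q_0)\le\gamma$. A linear program attains its value when that value is finite, so this program has value greater than $\gamma$. $\Box$

From now on, fix $E$ as in (b).

### 4.2 A self-dual cone

Equip $V$ with the form $\langle v,w\rangle=E(vw)$, divide by its null space, and complete to a Hilbert space $H$. Write $\hat v$ for the image of $v$ and put $e=\hat1$.

Let $K$ be the closure of $\{\hat\ell:\ell\in\mathcal G_\infty\cap V\}$. We write $a\le b$ if $b-a\in K$, and denote order intervals by $[a,b]$. For $h\in H$, let $h_+$ and $h_-$ be the projections of $h$ and $-h$ onto $K$.

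**Lemma 4.2.** *The cone $K$ is self-dual. Every $h\in H$ satisfies $h=h_+-h_-$ and $\langle h_+,h_-\rangle=0$. Moreover, $h\le e$ implies $h_+\le e$.*

*Proof.* By (5), $K\subseteq K^*$. For $v\in V$, let $z_v$ be the variable of the step $L=M=v$, and put $v_\pm=(z_v\pm v)/2$. Then

$$
v_+,\ v_-,\ \pm v_+v_-\in\mathcal G_\infty. \tag{9}
$$

Thus $\hat v$ is the difference of two orthogonal elements of $K$. Since $K\subseteq K^*$, these are the projections of $\hat v$ and $-\hat v$ onto $K$. Projections are continuous, so the decomposition extends to all $h\in H$. If $h\in K^*$, then $0\le\langle h,h_-\rangle=-\|h_-\|^2$. Hence $K=K^*$.

We next show that, for $t,w\in V$,

$$
t\in\mathcal G_\infty,\quad t^2-w^2\in\mathcal G_\infty\quad\Longrightarrow\quad\hat w\le\hat t. \tag{10}
$$

The step $(L,M)=(w,t)$ gives $z$ with $z-w,\ z-t\in\mathcal G_\infty$ and $E(z^2)=E(t^2)$. By (5),

$$
\|\hat z-\hat t\|^2=E(z^2-t^2)-2E(t(z-t))\le0.
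$$

So $\hat t=\hat z\ge\hat w$, which proves (10).

Now observe that

$$
(z_v+1)^2-z_{v+1}^2=(z_v^2-v^2)+2(z_v-v)+\big((v+1)^2-z_{v+1}^2\big)\in\mathcal G_\infty.
$$

By (10), $\hat z_{v+1}\le\hat z_v+e$. This says that $(h+e)_+\le h_++e$ for $h=\hat v$, and the inequality extends to $H$ by continuity. If $h\le e$, then $(h-e)_+=0$, and therefore $h_+\le e$. $\Box$

Define

$$
A=\bigcup_{r>0}[-re,re].
$$

By (8), $A$ contains the image of $V$. Thus $A$ is dense in $H$, and $A\cap K$ is dense in $K$. In particular,

$$
h\in K\iff\langle c,h\rangle\ge0\ \text{ for all }c\in[0,e]. \tag{11}
$$

For $a\in[-e,e]$ we have $\langle e-a,e+a\rangle\ge0$, so $\|a\|\le1$. The interval $[-e,e]$ is therefore weakly compact. By the Krein–Milman theorem, it is the closed convex hull of its extreme points.

By Lemma 4.2, any $s\in[-e,e]$ is the midpoint of the two elements $2s_+-e$ and $e-2s_-$ of this interval. Hence

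$$
s_++s_-=e\qquad\text{for every extreme point }s\text{ of }[-e,e]. \tag{12}
$$

### 4.3 Multiplication operators

Following Connes [6], let $\mathfrak g$ be the space of bounded operators $D$ on $H$ such that $\langle Dh_+,h_-\rangle=0$ for all $h$. Replacing $h$ by $-h$ shows that also $\langle Dh_-,h_+\rangle=0$.

**Lemma 4.3.**

*(a) The space $\mathfrak g$ is closed under commutators.*

*(b) If $D\in\mathfrak g$ is symmetric and $De=0$, then $D=0$.*

*(c) If $D\in\mathfrak g$ is skew-symmetric, then $De=0$.*

*Proof.* We first check that $D\in\mathfrak g$ if and only if $\exp(rD)K\subseteq K$ for all real $r$. If the inclusions hold, then $r\mapsto\langle\exp(rD)h_+,h_-\rangle$ has a minimum at $0$, so $D\in\mathfrak g$.

Conversely, let $D\in\mathfrak g$. The function $f(h)=\frac12{\rm dist}(h,K)^2=\frac12\|h_-\|^2$ has gradient $-h_-$. Along a solution of $h'=Dh$,

$$
\frac{d}{dr}f(h)=\langle h_-,Dh_-\rangle\le2\|D\|f(h).
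$$

By Gronwall's inequality, a solution starting in $K$ stays in $K$. The same holds for $-D$.

(a) By this criterion, $\exp(rD)D'\exp(-rD)\in\mathfrak g$ for $D,D'\in\mathfrak g$. Since $\mathfrak g$ is a closed subspace, differentiation at $r=0$ gives $[D,D']\in\mathfrak g$.

(b) The operators $\exp(rD)$ preserve $[-e,e]$. For $a$ in this interval, $r\mapsto\|\exp(rD)a\|^2$ is bounded on $\mathbb R$ and has second derivative $4\|D\exp(rD)a\|^2$. A bounded convex function on $\mathbb R$ is constant, so $Da=0$. By density, $D=0$.

(c) For an extreme point $s$ of $[-e,e]$, (12) gives

$$
\langle De,s\rangle=\langle D(s_++s_-),s_+-s_-\rangle=0.
$$

These points span a dense subspace of $H$. $\Box$

**Lemma 4.4.** *For each $c\in[0,e]$ there are a linear functional $E_c$ on $W$, nonnegative on $\mathcal G_\infty$, and a symmetric positive semidefinite $T_c\in\mathfrak g$ such that*

$$
T_ce=c,\qquad\langle T_c\hat v,\hat w\rangle=E_c(vw)\quad(v,w\in V).
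$$

*Proof.* For $w\in W$, let

$$
\phi(w)=\inf\{E(\sigma):\ \sigma\text{ is a sum of squares and }\sigma-w\in\mathcal G_\infty\}.
$$

This function is nonnegative and sublinear, and it is finite by (8).

We claim that $\langle c,\hat v\rangle\le\phi(v)$ for $v\in V$. Let $\sigma=\|F\|^2$, with $F$ a vector of affine functions and $\sigma-v\in\mathcal G_\infty$. For $\varepsilon>0$, take

$$
L=1+\varepsilon v,\qquad M=(1,\sqrt{2\varepsilon}\,F,\varepsilon v).
$$

Then $\|M\|^2-L^2=2\varepsilon(\sigma-v)$, so this pair defines a step. Let $z$ be its variable and put $w=(z-1)/\varepsilon$. By (4), both $w$ and $w-v$ lie in $\mathcal G_\infty$. Also

$$
2E(z)\le1+E(z^2)=2+2\varepsilon E(\sigma)+\varepsilon^2E(v^2).
$$

Therefore

$$
\langle c,\hat v\rangle\le\langle c,\hat w\rangle\le\langle e,\hat w\rangle=E(w)\le E(\sigma)+\tfrac{\varepsilon}{2}E(v^2).
$$

Letting $\varepsilon\to0$ proves the claim.

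By the Hahn–Banach theorem, $v\mapsto\langle c,\hat v\rangle$ extends to a linear functional $E_c\le\phi$ on $W$. For $q\in\mathcal G_\infty$ we have $\phi(-q)=0$, so $E_c(q)\ge0$. In particular,

$$
0\le E_c(v^2)\le\phi(v^2)\le\|\hat v\|^2.
$$

The form $E_c(vw)$ thus defines a bounded positive semidefinite operator $T_c$ with $T_ce=c$. By (9), $E_c(v_+v_-)=0$. By continuity, $T_c\in\mathfrak g$. $\Box$

The interval $[0,e]$ spans $A$. By Lemmas 4.3(b) and 4.4, each $a\in A$ therefore determines a unique symmetric $T_a\in\mathfrak g$ with $T_ae=a$, and $T_a$ is linear in $a$. Define

$$
a\circ b=T_ab,\qquad\tau(a)=\langle a,e\rangle\qquad(a,b\in A).
$$

**Lemma 4.5.** *With this product, $A$ is a JB-algebra with positive cone $A\cap K$, and $\tau$ is a faithful trace.*

*Proof.* The commutator $[T_a,T_b]$ is a skew-symmetric element of $\mathfrak g$, so it annihilates $e$. This means that $a\circ b=b\circ a$. Since $T_a$ is symmetric, $\langle a\circ b,c\rangle$ is symmetric in all three arguments. The element $e$ is the identity.

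Let $c\in[0,e]$. For an extreme point $s$ of $[-e,e]$, (12) and $T_c\in\mathfrak g$ give

$$
\langle T_cs,s\rangle=\langle T_ce,e\rangle=\langle c,e\rangle.
$$

The function $a\mapsto\langle T_ca,a\rangle$ is nonnegative, convex and continuous. Hence $0\le\langle c,a^2\rangle\le\langle c,e\rangle$ for every $a\in[-e,e]$. By (11), $0\le a^2\le e$. By polarization, $A$ is closed under the product.

We verify the Jordan identity as in the Koecher–Vinberg theorem. Let $a,b,c\in A$ and $D=[T_b,T_c]$. The operator $[D,T_a]$ is a symmetric element of $\mathfrak g$ that maps $e$ to $Da\in A$. So $[D,T_a]=T_{Da}$, and $D(a^2)=2a\circ Da$. It follows that

$$
\langle Da,a^2\rangle=-\langle a,D(a^2)\rangle=-2\langle a^2,Da\rangle.
$$

Consequently,

$$
0=\langle Da,a^2\rangle=\langle c\circ a,b\circ a^2\rangle-\langle b\circ a,c\circ a^2\rangle=\langle[T_{a^2},T_a]c,b\rangle.
$$

As $b$ and $c$ are arbitrary, $[T_{a^2},T_a]=0$. This is the Jordan identity.

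The order unit norm of $A$ dominates the norm of $H$, and order intervals are closed in $H$. Thus $A$ is a complete order unit space, and (J1) applies. Finally, $\tau(a\circ b)=\langle a,b\rangle$, so $\tau$ is a faithful trace. $\Box$

*Proof of Theorem 2.1(ii).* Suppose that alternative (b) of Lemma 4.1 holds, and put $\xi_i=\hat x_i\in A$. For $c\in[0,e]$ we have $E_c(vw)=\langle c,\hat v\circ\hat w\rangle$. Hence

$$
\langle c,g_i(\xi)\rangle=E_c(g_i)\ge0,
$$

and $g_i(\xi)\ge0$ by (11). Moreover $\tau(q_0(\xi))=E(q_0)\le\gamma$. So (b) yields a feasible point of (JP), with a faithful trace and value at most $\gamma$.

If $\gamma<v({\rm JP})$, this is impossible, and alternative (a) holds. Together with part (i), this proves the formula for the suprema.

If (JP) is feasible, its value is finite by (B). For $\gamma=v({\rm JP})$, part (i) excludes (a), and (b) gives attainment. $\Box$

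## 5 Lower bounds on the gap and on the number of steps

### 5.1 Problems on which no step helps

We use anticommuting matrices, as in Tsirelson's construction [21].

**Theorem 5.1.** *Suppose that $c_0=\dots=c_l=0$ and that the linear constraints occur in pairs $\pm a_j^Tx\le b_j$. Then $v({\rm R}^+_{\mathcal G})=v({\rm SDP_{RLT}})$ for every lifting $\mathcal G$.*

*Proof.* Let $(x,X)$ be feasible for $({\rm SDP_{RLT}})$ and write $X=FF^T$ with $F$ square. Choose pairwise anticommuting Hermitian matrices $\Sigma_1,\dots,\Sigma_n$ with $\Sigma_k^2=I$, and put $\xi_i=\sum_kF_{ik}\Sigma_k$.

Then $\xi_i\circ\xi_j=X_{ij}I$. So $\xi$ satisfies the quadratic constraints and has value $Q_0\cdot X$. Each pair of linear constraints gives $b_j\ge0$ and, by RLT, $a_j^TXa_j\le b_j^2$. Thus $\pm a_j^T\xi\le b_jI$. Now apply Theorem 2.1(i). $\Box$

In particular, no lifting improves the SDP bound for maximum cut in its $\pm1$ formulation. In the following example, due in essence to Luo, Sidiropoulos, Tseng and Zhang [16], redundant linear constraints do not help either.

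**Example 1.** For $l\ge3$, let $u_k=(\cos(k\pi/l),\sin(k\pi/l))^T$ and consider

$$
\min\{\|x\|^2:\ (u_k^Tx)^2\ge1\ (k=1,\dots,l),\ \ \|x\|^2\le l^2,\ \ x\in\mathbb R^2\}.
$$

Every $x$ satisfies $\min_k|u_k^Tx|\le\|x\|\sin\frac{\pi}{2l}$, with equality in $2l$ equally spaced directions. Since $\sin\frac{\pi}{2l}\ge1/l$,

$$
v({\rm P})=\sin^{-2}\frac{\pi}{2l}\ge\frac{4l^2}{\pi^2}.
$$

The optimal points are the vertices of a regular polygon with inradius $\cot\frac{\pi}{2l}\ge1$. Hence every valid inequality $u^Tx\le\alpha$ has $\alpha\ge\|u\|$.

The matrices

$$
\xi_1=\begin{pmatrix}1&0\\0&-1\end{pmatrix},\qquad\xi_2=\begin{pmatrix}0&1\\1&0\end{pmatrix}
$$

satisfy $(u^T\xi)^2=\|u\|^2I$ for all $u$. They therefore satisfy the constraints and every valid linear inequality, with objective value $2$. Summing the nonconvex constraints gives $v({\rm SDP})\ge2$.

Thus $v({\rm R}^+_{\mathcal G})=2$ for every lifting, whatever valid linear inequalities in $x$ are added to (P). The bound misses the optimum by a factor of at least $2l^2/\pi^2$.

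### 5.2 Problems on which the first improvement comes late

Consider a linear system over $\mathbb Z_2$. Each equation is given by a list of indices $i_1,\dots,i_k$ and a right-hand side $\beta$. Its *solution group* $\Gamma$ has generators $\gamma_i$ and $J$, all with square $1$, and $J$ is central. Generators that occur in a common equation commute, and each equation gives the relation $\gamma_{i_1}\cdots\gamma_{i_k}=J^\beta$. Slofstra proved that it is undecidable whether $J=1$ in $\Gamma$ [19, Theorem 2.2 and Corollary 3.3].

We associate with the system the following quadratic equations, with a parameter $p$.

- There is a variable $y_i$ for each index. For distinct $i,j$ in a common equation, there is a variable $y_{ij}$ with $y_{ij}=y_iy_j$.
- Each equation has its own variables $w_0,\dots,w_k$, with $w_0=p$, $w_r=w_{r-1}y_{i_r}$ and $w_k=(-1)^\beta p$.
- There are variables $f_1,\dots,f_{28}$ with $f_if_j=0$ for $i\ne j$.
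- The square of each of these variables equals $p$.

Write these equations as $h_\nu(y,p)=0$, where $y$ collects all the variables. The $f_i$ serve to exclude the Albert algebra.

**Lemma 5.2.** *If $J\neq1$, the equations have a solution with $p=e$ in a JB-algebra with a trace. Conversely, if they have a solution in a JB-algebra with $p^2=p\ne0$, then $J\ne1$.*

*Proof.* If $J\ne1$, then $(1-J)/2$ is a central projection of trace $1/2$ in the reduced group $C^*$-algebra of $\Gamma$. The corresponding summand has a trace, and $J=-e$ in it. Use the images of the $\gamma_i$ and their products for the $y_i$, $y_{ij}$ and $w_r$. For the $f_i$, tensor with a matrix algebra containing 28 anticommuting Hermitian involutions.

For the converse, use (J3) to pass to a homomorphic image in which $p\neq0$. The $f_i$ are linearly independent there, since multiplying $\sum_i\lambda_if_i=0$ by $f_j$ gives $\lambda_jp=0$. The image therefore cannot lie in the Albert algebra, and it consists of Hilbert space operators.

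All variables have square $p$, so they restrict to self-adjoint unitaries on the range of the projection $p$. Suppose that $s$, $t$ and $s\circ t$ are self-adjoint unitaries. The real part of the unitary $st$ is $s\circ t$, so the spectrum of $st$ lies in $\{\pm1\}$. Hence $st=ts=s\circ t$. The equations thus define a representation of $\Gamma$ with $J\mapsto-I$. $\Box$

**Theorem 5.3.** *Let $N$ be any computable function. In each of the following two cases there is an instance of (P) that has integer data, satisfies (B), and has the stated properties. Here $\lambda$ is its encoding length.*

*(a) We have $v({\rm JP})=v({\rm P})=0$, but $v({\rm R}^+_{\mathcal G})=v({\rm SDP})=-1$ for every lifting with at most $N(\lambda)$ steps.*

*(b) The instance is strictly feasible, and every valid linear inequality in $x$ already belongs to $\mathcal G_0$. We have $v({\rm JP})>0$, but $v({\rm R}^+_{\mathcal G})=v({\rm SDP})=0$ for every lifting with at most $N(\lambda)$ steps.*

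*Proof.* Given an instance and integers $k$ and $\theta$, it is decidable whether some lifting with at most $k$ steps has $v({\rm R}^+_{\mathcal G})>\theta$. To see this, note that a vector $h$ of affine functions in $d$ variables can be written as $Oh'$, where $O$ has orthonormal columns and $h'$ has length at most $d+1$. Replacing $h$ by $h'$ changes neither (4) nor (6). Carathéodory's theorem bounds the number of terms needed in each conic combination. The question is thus a first-order sentence over the reals, and Tarski's theorem applies.

(a) For a linear system over $\mathbb Z_2$, consider the problem in $x=(y,p)$

$$
\min\{-p:\ p^2=p,\ \ h_\nu(y,p)=0\text{ for all }\nu\},
$$

with each equation written as two inequalities. We have $1-p=(1-p)^2+(p-p^2)\in\mathcal G_0$. This gives $v({\rm SDP})\ge-1$. It also gives (B), since every variable has square $p$.

The origin is feasible. For real points, $f_1f_2=0$ forces $p=0$, so $v({\rm P})=0$. By Lemma 5.2, $v({\rm JP})=-1$ if $J\ne1$, and $v({\rm JP})=0$ if $J=1$.

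Suppose that none of these instances satisfies (a). By Theorem 2.1(i), we then have $J=1$ exactly when some lifting with at most $N(\lambda)$ steps has $v({\rm R}^+_{\mathcal G})>-1$. This decides whether $J=1$, a contradiction.

(b) Consider instead the problem in $x=(y,t)\in\mathbb R^n$

$$
\min\{t^2:\ -3t^2\le h_\nu(y,1)\le3t^2\text{ for all }\nu,\ \ x\in[-1,1]^n,\ \ \|x\|^2\le n\}.
$$

On the box, $|h_\nu(y,1)|\le2$. So $(y,t)=(0,0.9)$ is strictly feasible, and all vertices of the box are feasible. By Farkas' lemma, every valid linear inequality belongs to $\mathcal G_0$. Clearly $v({\rm SDP})\ge0$.

If $J\ne1$, Lemma 5.2 gives a feasible point of (JP) with $t=0$, so $v({\rm JP})=0$. Conversely, suppose that $v({\rm JP})=0$. By Theorem 2.1(ii), this value is attained with a faithful trace. Then $t=0$, and Lemma 5.2 gives $J\neq1$. The argument of (a), with threshold $0$, completes the proof. $\Box$

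**Remark 5.4.** Matrices alone do not suffice in (JP). Slofstra also constructs a solution group in which $J\ne1$ but every finite-dimensional representation sends $J$ to the identity [19, proof of Corollary 3.2]. For the corresponding problem in the proof of (a), Hermitian matrices of every size give the value $0$, whereas $v({\rm JP})=-1$.

## 6 Splitting the RLT products

So far, as in [10], a product $\ell\ell'\ge0$ has been linearized but never itself split as a nonconvex constraint. Define an *extended lifting* by also allowing steps that add $\ell\ell'$ to the generators of $\mathcal G$, where $\ell,\ell'\in\mathcal G$ are affine. This rule fails for matrices, because the Jordan product of two positive matrices need not be positive.

Kojima and Tunçel [12] obtain convergence by reusing products through projection onto the original variables. In the present setting, convergence follows from Section 4 and an argument of Kadison [11].

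**Theorem 6.1.** *Under (B), the supremum of $v({\rm R}_{\mathcal G})$ over all extended liftings equals $v({\rm P})$.*

*Proof.* A real feasible point extends through both kinds of step, so the supremum is at most $v({\rm P})$.

For the converse, repeat Section 4, adding all products of affine members of the cone in each round. All the lemmas remain valid. It suffices to show that alternative (b) of Lemma 4.1 implies $v({\rm P})\le\gamma$.

For $c\in[0,e]$ and affine $\ell,\ell'\in\mathcal G_\infty$, we now have $\langle T_c\hat\ell,\hat\ell'\rangle=E_c(\ell\ell')\ge0$. By density and (11), $a\circ b\ge0$ for all positive $a,b\in A$.

The positive functionals $\omega$ on $A$ with $\omega(e)=1$ form a weak$^*$ compact convex set containing $\tau$. Hence some extreme point $\omega$ of this set has $\omega(q_0(\xi))\le\gamma$. For $c\in[0,e]$,

$$
\omega(a)=\omega(c\circ a)+\omega((e-c)\circ a)
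$$

expresses $\omega$ as a sum of two positive functionals. By extremality, $\omega(c\circ a)=\omega(c)\omega(a)$.

Thus $\omega$ is multiplicative. The real point $x_i=\omega(\xi_i)$ satisfies $q(x)=\omega(q(\xi))$ for every quadratic $q$ in $x$. It is therefore feasible for (P), with value at most $\gamma$. $\Box$

## 7 Concluding remark

Under assumption (B), the supremum of the bounds obtainable from the splitting of Jiang and Li is the Jordan value of the problem. Better decompositions, aggregation, recursion and stronger products of two SOC constraints all stay at or below this value. To pass it, a relaxation must use an inequality that fails at some noncommutative solution, and splitting the RLT products supplies enough such inequalities to reach the optimum in the limit.

Our convergence proofs use compactness and do not indicate which steps to choose. By Theorem 5.3, no computable rate exists for ordinary liftings in general. It remains open to find rates for extended liftings, and for ordinary liftings on special classes such as the two-trust-region subproblem.
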